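\documentclass[9pt,journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\begin{document}

\title{On the regularity of the initial condition required for the stability of neutral systems with state-dependent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For retarded systems with a Lipschitz right-hand side, local exponential stability for initial conditions with a square integrable derivative is known to extend to all continuous initial conditions. We show that, for neutral systems with state-dependent delays, the regularity of the initial condition can decide stability, and we quantify how much of it is needed. We study smooth coupled differential-difference equations with finitely many positive delays that depend on the differential state. If the linearization has decay rate $\kappa_0>0$, the origin is locally exponentially stable for compatible initial conditions that are small in $H^s$, for every $s>1/2+\gamma_0/\kappa_0$, where $\gamma_0$ is computed from a linear matrix inequality. Neither smallness nor strong stability of the neutral term is assumed. Conversely, exponential stability for some $s$ implies $\kappa_0>0$, and a characteristic root with positive real part implies instability for every $s$. The bound on $s$ is optimal as a function of $\gamma_0/\kappa_0$. For a class of cascades with equal nominal delays and well separated delay sensitivities, we compute the critical exponent exactly. It takes every value in $(1/2,+\infty)$, and below it arbitrarily small initial conditions produce unbounded trajectories.
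\end{abstract}

\section{Introduction}\label{sec: intro}

In a communication network, the delay of a packet is set by the queues that it meets, and is therefore a function of the state. If signals are also reflected, or fed back without filtering, the model is of neutral type. Trajectories of such a model do not become smoother with time. One may then ask whether the regularity of the initial condition is only a technical requirement of stability proofs, or whether it affects stability itself.

For retarded systems that are Lipschitz continuous in uniform norm, Lhachemi and Shorten~\cite{LS} showed that it is only a technical requirement. Lyapunov-Krasovskii functionals involving the derivative of the state~\cite{Fri} give estimates in terms of the norm of the initial condition in $W=H^1$. By~\cite{LS}, the resulting local stability properties hold for all continuous initial conditions, measured in uniform norm. Global properties in Sobolev and H\"older spaces were later studied in~\cite{KPCW}. Both works rely on the smoothing of trajectories after one delay interval.

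For neutral systems with state-dependent delays, the question is tied to the validity of Lyapunov's first method. The principle of linearized stability is classical for retarded equations with state-dependent delays~\cite{HKWW}. Neutral versions were obtained by Hartung~\cite{Har}, Walther~\cite{Wal1,Wal2}, and Barbarossa and Walther~\cite{BW}, in spaces of fixed regularity and under restrictions on the structure or the size of the neutral term. A criterion for linearized instability, under spectral assumptions on an approximating semigroup, is due to Lani-Wayda and Mesquita~\cite{LM}. In the negative direction, the closest work is that of Coron and Nguyen~\cite{CN}; see also the discussion in~\cite{MM}. Treating quasilinear hyperbolic systems as delay systems, they showed that boundary conditions which ensure exponential stability in $H^2$ may fail to ensure it in $\mathcal{C}^1$. There, the trajectory and the initial condition are measured in the same norm.

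We adopt instead the point of view of~\cite{LS}: the magnitude of the trajectory is estimated by a Sobolev norm of the initial condition. We let the Sobolev index $s$ vary. For smooth coupled differential-difference equations whose delays are positive and depend on the differential state, we obtain the following results.
\begin{enumerate}
\item The linearization is exponentially stable if and only if the nonlinear system is locally exponentially stable for compatible $H^s$ initial conditions, for some $s$. Every $s>1/2+\gamma_0/\kappa_0$ then works, where $\kappa_0$ is the linear decay rate and $\gamma_0$ is the value of a linear matrix inequality (LMI) problem. A characteristic root with positive real part gives instability for all $s$ (Theorems~\ref{thm: main} and~\ref{thm: converse}).
\item For cascades with a scalar differential state, equal nominal delays and a separation condition, there is an explicit critical exponent. The system is exponentially stable above it and unstable below it (Theorem~\ref{thm: exact}).
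\item Every number larger than $1/2$ is such a critical exponent, even among systems whose linearization is exponentially stable for all constant delays. The bound $1/2+\gamma_0/\kappa_0$ is optimal as a function of $\gamma_0/\kappa_0$ (Corollary~\ref{cor: sharp}).
\end{enumerate}
Thus Lyapunov's first method is valid for the whole class, although no fixed number of derivatives suffices for it.

The general scheme of combining a decay estimate in a low norm with an energy estimate in a high norm comes from the theory of nonlinear evolution equations, see e.g.~\cite{KP}. To reach the optimal exponent, which may lie below Lipschitz regularity, we use a Lyapunov-Krasovskii functional of fractional order, and the fact that the error made by freezing the delays is a total derivative up to quadratic terms. The instability proof uses the high-order approximate solutions of Grenier~\cite{Gre}. The separation of propagation paths by small variations of the delays is the mechanism of~\cite{CN}, and the formula for the critical exponent is analogous to the $L^2$ theory of self-similar measures~\cite{Str}.

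Section~\ref{sec: context} introduces the class of systems and an example. Section~\ref{sec: main} contains the theorems and their proofs, and Section~\ref{sec: conclusion} lists what remains open.

\textbf{Notation} We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$ for $P\succeq0$, and $\rho(\cdot)$ for the spectral radius. For a bounded interval $J$ and $0<\theta<1$, we set
\begin{equation*}
|v|_{\theta,J}^2=\iint_{J\times J}\frac{|v(t)-v(t')|^2}{|t-t'|^{1+2\theta}}\diff t'\diff t .
\end{equation*}
For $s=k+\theta$ with $k\geq0$ an integer, the Sobolev space $H^s(J)$ is normed by $\|v\|_{H^s(J)}^2=\|v\|_{H^k(J)}^2+|v^{(k)}|_{\theta,J}^2$. The notations $a\lesssim b$ and $a=O(b)$ involve constants that may depend on the system and on the chosen exponents, but not on the trajectory, the time horizon, or the small parameter $\eta$ used below. Constants that depend on $\eta$ are denoted by $c_\eta$.

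\section{Context and motivating example}\label{sec: context}

\subsection{Definitions}

We consider, for $z(t)\in\R^p$ and $y(t)\in\R^n$ with $p,n\geq1$, the system
\begin{subequations}\label{eq: sys}
\begin{align}
\dot z(t)&=f(X(t)), && t\geq0, \label{eq: sys z}\\
y(t)&=g(X(t)), && t\geq0, \label{eq: sys y}\\
z(0)&=z_0,\quad y(t)=\varphi(t), && t\in[-h_M,0],
\end{align}
\end{subequations}
where $X=(z,Y_1,\ldots,Y_m)$ and
\begin{equation*}
Y_i(t)=y(\tau_i(t)),\qquad \tau_i(t)=t-r_i(z(t)).
\end{equation*}
Throughout the paper, $f$, $g$ and $r_i$ are of class $\mathcal{C}^\infty$, $f(0)=0$, $g(0)=0$, and $h_i\triangleq r_i(0)\in(0,h_M)$.

The choice $z=x$, $y=(x,\dot x)$ covers the neutral equations in which $\dot x(t)$ is a smooth function of $x(t)$ and of the values of $x$ and $\dot x$ at the times $t-r_i(x(t))$. Equations in Hale's form whose delays depend on a queue length $q$, governed by a differential equation, are covered by $y=x$ and $z=(x-\sum_iD_i\,x\circ\tau_i,\,q)$.

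We fix $\ell,\eta_0>0$ such that $2\ell\leq r_i(z)\leq h_M$ for $|z|\leq\eta_0$. A solution is a pair $(z,y)$ satisfying (\ref{eq: sys}) with $z$ of class $\mathcal{C}^1$ and $y$ continuous. On each time step of length $\ell$, (\ref{eq: sys z}) is an ordinary differential equation with a continuous right-hand side. By Peano's theorem, a solution can be continued as long as $|z|$ and $|y|$ stay below $\eta_0$. We do not need uniqueness, since our estimates apply to every solution.

Let $s>1/2$ and $\varphi\in H^s(-h_M,0)$. For integers $j<s-1/2$, the function $\varphi$ is of class $\mathcal{C}^j$, and differentiation of (\ref{eq: sys}) expresses $y^{(j)}(0^+)$ through $z_0$ and the derivatives of $\varphi$ at the points $-r_i(z_0)$. We denote by $\mathcal{A}^s$ the set of pairs $(z_0,\varphi)$ with $|z_0|<\eta_0$ and $\varphi\in H^s(-h_M,0)$ that satisfy the usual compatibility conditions
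\begin{equation}\label{eq: compat}
\varphi^{(j)}(0)=y^{(j)}(0^+),\qquad 0\leq j<s-1/2 .
\end{equation}
These can always be met by modifying $\varphi$ near $0$. We write $\|(z_0,\varphi)\|_s=|z_0|+\|\varphi\|_{H^s(-h_M,0)}$.

\begin{definition}[$H^s$-stability]
System (\ref{eq: sys}) is $H^s$-stable if for every $\delta>0$ there is $R>0$ such that every maximal solution with $(z_0,\varphi)\in\mathcal{A}^s$ and $\|(z_0,\varphi)\|_s<R$ is defined on $\R_+$ and satisfies $|z(t)|+|y(t)|\leq\delta$ for all $t\geq0$.
\end{definition}

\begin{definition}[$H^s$-local exponential stability]
System (\ref{eq: sys}) is $H^s$-locally exponentially stable, with rate $\mu>0$, if there are $R,C_0>0$ such that every maximal solution with $(z_0,\varphi)\in\mathcal{A}^s$ and $\|(z_0,\varphi)\|_s<R$ is defined on $\R_+$ and satisfies
\begin{equation*}
|z(t)|+|y(t)|\leq C_0e^{-\mu t}\|(z_0,\varphi)\|_s,\qquad t\geq0 .
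\end{equation*}
\end{definition}

Both properties are preserved when $s$ increases. For $s=1$ they correspond to the $W$-stability properties of~\cite{LS}.

Let $[A\;B_1\cdots B_m]$ and $[C\;D_1\cdots D_m]$ be the Jacobian matrices of $f$ and $g$ at $0$. The linearization of (\ref{eq: sys}) is the case $w_1=0$, $w_2=0$ of
\begin{equation}\label{eq: lin}
\begin{aligned}
\dot z(t)&=Az(t)+\textstyle\sum_iB_iy(t-h_i)+w_1(t),\\
y(t)&=Cz(t)+\textstyle\sum_iD_iy(t-h_i)+w_2(t).
\end{aligned}
\end{equation}
Its characteristic matrix and its decay rate are
\begin{align*}
\Delta(\lambda)&=\begin{bmatrix}\lambda I-A&-\sum_iB_ie^{-\lambda h_i}\\-C&I-\sum_iD_ie^{-\lambda h_i}\end{bmatrix},\\
\kappa_0&=-\sup\{\re\lambda:\det\Delta(\lambda)=0\}.
\end{align*}
The condition $\kappa_0>0$ is the usual criterion for exponential stability of the linearization~\cite{HVL}. With $\mathbf{D}=[D_1\cdots D_m]$, we define $\gamma_0\geq0$ as the infimum of the $\gamma>0$ for which there exist $Q_1,\ldots,Q_m\succ0$ with
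\begin{equation}\label{eq: LMI}
\mathbf{D}^\top Q\,\mathbf{D}\prec\diag\big(e^{2\gamma h_1}Q_1,\ldots,e^{2\gamma h_m}Q_m\big),\quad Q=\sum_iQ_i .
\end{equation}
The number $\gamma_0$ is always finite, and (\ref{eq: LMI}) is feasible for every $\gamma>\gamma_0$. For $\gamma=0$, (\ref{eq: LMI}) is a classical sufficient condition for the stability of difference equations~\cite{Car}. We do not assume that it holds.

\subsection{Motivating example}

For $b>0$, $\kappa>\ln2$ and $h_M=2$, consider
\begin{equation}\label{eq: ex}
\dot z(t)=-\kappa z(t),\quad y(t)=D_1y(t-1)+D_2y(t-1-z(t)),
\end{equation}
where $z$ can be read as the excess delay caused by a draining queue, and
\begin{equation*}
D_1=b\begin{bmatrix}0&0&1\\1&0&0\\0&0&0\end{bmatrix},\qquad
D_2=b\begin{bmatrix}0&-1&0\\0&0&0\\1&0&0\end{bmatrix}.
\end{equation*}
This is a classical pair of matrices such that $(\xi_1D_1+\xi_2D_2)^3=0$ for all scalars $\xi_1,\xi_2$. Hence, if the two delays are replaced by arbitrary positive constants, $y$ vanishes in finite time. In particular, $\det\Delta(\lambda)=\lambda+\kappa$ and $\kappa_0=\kappa$.

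Constant delay operators commute, whereas those of (\ref{eq: ex}) do not. We show in Example~\ref{ex: computation} that (\ref{eq: ex}) is $H^s$-locally exponentially stable for $s>s_c$, and is not $H^s$-stable for $1/2<s<s_c$, where
\begin{equation}\label{eq: sc ex}
s_c=\frac12+\frac{\ln(\sqrt2\,b^2)}{2\kappa},
\end{equation}
provided that $\sqrt2\,b^2>1$. For $b=\kappa=1$ we have $s_c<1$. The system is then exponentially stable for initial conditions in $W$, but arbitrarily small continuous initial conditions produce unbounded trajectories. The conclusion of~\cite{LS} therefore does not extend to (\ref{eq: sys}). For $b=2$ and $\kappa=1$, the system is unstable for initial conditions in $W$ and exponentially stable for initial conditions in $H^2$.

\section{Main results}\label{sec: main}

\subsection{Regularity ensuring the transfer of stability from the linearization}

\begin{theorem}\label{thm: main}
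Assume that $\kappa_0>0$. Then system (\ref{eq: sys}) is $H^s$-locally exponentially stable for every
\begin{equation}\label{eq: threshold}
s>\frac12+\frac{\gamma_0}{\kappa_0}.
\end{equation}
Moreover, any rate $\mu\in(0,\kappa_0)$ is achieved when $s$ is large enough.
\end{theorem}

\begin{remark}
The exponent has a simple heuristic meaning. An oscillation of frequency $\omega$ feels the variation of the delays until $e^{-\kappa_0t}\approx1/\omega$. Until then it may grow like $e^{\gamma_0t}$, hence by a factor $\omega^{\gamma_0/\kappa_0}$. The remaining half derivative is the cost of passing from $L^2$ to pointwise bounds. Note that initial conditions in $W$ are covered as soon as $\gamma_0<\kappa_0/2$.
\end{remark}

We use the following standard facts on a bounded interval, with constants that depend on the interval only through its length. See~\cite[Ch.~2]{BCD} and~\cite[Ch.~1]{LiM}.
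\begin{itemize}
\item[(F1)] For $0\leq\sigma\leq s$, $\|v\|_{H^\sigma}\lesssim\|v\|_{L^2}^{1-\sigma/s}\|v\|_{H^s}^{\sigma/s}$. For $s>1/2$, $\|v\|_{L^\infty}\lesssim\|v\|_{L^2}^{1-1/(2s)}\|v\|_{H^s}^{1/(2s)}$.
\item[(F2)] Let $s>0$, let $F$ be smooth with $F(0)=0$, and let $\|v\|_{L^\infty}$ be bounded by a fixed constant. Then $\|F(v)\|_{H^s}\lesssim\|v\|_{H^s}$. If also $F'(0)=0$, then $\|F(v)\|_{H^s}\lesssim\|v\|_{L^\infty}\|v\|_{H^s}$.
\item[(F3)] For $s>1/2$ and $0\leq\sigma\leq s$, multiplication by an element of $H^s$ preserves $H^\sigma$.
\item[(F4)] For integers $a_j\geq0$ with sum $k$, and $0<\theta<1$,
\begin{equation*}
\Big\|\prod_jv_j^{(a_j)}\Big\|_{H^\theta}\lesssim\sum_j\|v_j\|_{H^{k+\theta}}\prod_{l\neq j}\|v_l\|_{L^\infty}.
\end{equation*}
\item[(F5)] Let $s-1/2$ not be an integer. Two $H^s$ functions on adjacent intervals, whose derivatives of order less than $s-1/2$ agree at the common endpoint, form an $H^s$ function. Its norm is bounded by a constant times the sum of the two norms.
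\end{itemize}
To obtain (F4), extend the functions to $\R$ and sort the product according to the factor $v_j$ that carries the highest Littlewood-Paley block. By Bernstein's inequality, the term of level $q$ has its spectrum in a ball of radius $O(2^q)$, and its $L^2$ norm is at most a constant times $2^{qk}\prod_{l\neq j}\|v_l\|_{L^\infty}$ times the $L^2$ norm of that block. These terms can be summed in $H^\theta$ because $\theta>0$.

The first lemma concerns the linearization. The point of (\ref{eq: lin z}) is that it does not involve $\dot v$.

\begin{lemma}\label{lem: linear}
Let $0<\alpha\leq\kappa<\kappa_0$. Let $(z,y)$ solve (\ref{eq: lin}) on $[0,T]$ with a continuous input $w=(w_1,w_2)$, and set $\varepsilon_0=|z_0|+\|\varphi\|_{L^2(-h_M,0)}$. With norms taken on $(0,T)$,
\begin{equation}\label{eq: lin y}
\|e^{\alpha t}y\|_{L^2}\lesssim\varepsilon_0+\|e^{\alpha t}w\|_{L^2}.
\end{equation}
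If $w=\dot v+q$ with $v$ of class $\mathcal{C}^1$, then
\begin{equation}\label{eq: lin z}
\|e^{\kappa t}z\|_{L^\infty}\lesssim\varepsilon_0+\|e^{\kappa t}v\|_{L^\infty}+\|e^{\kappa t}q\|_{L^1}.
\end{equation}
\end{lemma}

\textbf{Proof.}
We first show that $d(\lambda)=\det(I-\sum_iD_ie^{-\lambda h_i})$ is bounded away from $0$ for $\re\lambda\geq-\kappa$. Suppose that $d(\lambda_j)\to0$ in this half-plane. By Dirichlet's approximation theorem, we can add imaginary numbers to the $\lambda_j$ so that $|\lambda_j|\to\infty$ and still $d(\lambda_j)\to0$. Along a subsequence, each $e^{-\lambda_jh_i}$ converges to some $\xi_i$. Then $\lambda_j^{-p}\det\Delta(\lambda_j+\nu)$ converges, locally uniformly in $\nu\in\mathbb{C}$, to $\det(I-\sum_iD_i\xi_ie^{-\nu h_i})$. This entire function vanishes at $0$ and tends to $1$ as $\nu\to+\infty$. Hurwitz's theorem gives zeros of $\det\Delta$ at distance $o(1)$ from $\lambda_j$, which contradicts $\kappa<\kappa_0$.

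Let $\mathcal{M}$ be the class of matrix measures $\mathsf{m}$ on $\R_+$ with $\int e^{\kappa t}\diff|\mathsf{m}|<\infty$. Set $\mathsf{B}=\sum_iB_i\delta_{h_i}$ and $\mathsf{D}=\sum_iD_i\delta_{h_i}$. By Wiener's lemma~\cite[Sec.~4.4]{GLS}, a discrete measure in $\mathcal{M}$ has a convolution inverse in $\mathcal{M}$ if the determinant of its Laplace transform is bounded away from $0$ for $\re\lambda\geq-\kappa$. Thus $I\delta_0-\mathsf{D}$ has an inverse $\mathsf{R}\in\mathcal{M}$. The measure $\mathsf{A}=A\delta_0+\mathsf{B}*\mathsf{R}\,C\in\mathcal{M}$ satisfies
\begin{equation*}
\det(\lambda I-\hat{\mathsf{A}}(\lambda))=\det\Delta(\lambda)/d(\lambda)\neq0,\qquad\re\lambda\geq-\kappa .
\end{equation*}
Under this condition, the Paley-Wiener theorem~\cite[Sec.~3.3]{GLS} states that the solution of $\dot K=\mathsf{A}*K$, $K(0)=I$, is such that $e^{\kappa t}K$ and $e^{\kappa t}\dot K$ are integrable. In particular, $e^{\kappa t}K$ is bounded.

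The terms of (\ref{eq: lin}) that involve $\varphi$ act as an additional input, supported in $[0,h_M]$ and of $L^2$ norm $O(\varepsilon_0)$. We include it in $w$ and in $q$. Then
\begin{equation*}
y=\mathsf{R}*(Cz+w_2),\qquad z=Kz_0+G*w,
\end{equation*}
with $G=[K\;\;K*\mathsf{B}*\mathsf{R}]$. The function $e^{\kappa t}G$ is integrable and bounded. The distributional derivative $\mathsf{G}$ of $G$, extended by zero to $t<0$, belongs to $\mathcal{M}$. Young's inequality gives (\ref{eq: lin y}). It also gives (\ref{eq: lin z}), because $G*\dot v=\mathsf{G}*v-Gv(0)$ almost everywhere.
\qed

We now introduce the functional of fractional order. Fix $\gamma>\gamma_0$ and $s=k+\theta>1/2$, with $k$ an integer and $\theta\in(0,1)\setminus\{1/2\}$. For a bounded interval $\mathcal{I}$ of length at least $\ell$, let
\begin{align*}
[u]_{\mathcal{I},P}^2&=\iint_{t,t'\in\mathcal{I},\;t'<t}e^{-2\gamma t}\,\frac{|u(t)-u(t')|_P^2}{(t-t')^{1+2\theta}}\diff t'\diff t,\\
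E_{\mathcal{I}}(v)^2&=[v^{(k)}]_{\mathcal{I},Q}^2+\sum_{j=0}^k\|e^{-\gamma t}v^{(j)}\|_{L^2(\mathcal{I})}^2,
\end{align*}
where $Q$ comes from (\ref{eq: LMI}). As $\gamma>0$, the pairs with $t-t'\geq\ell/2$ contribute $O(\|e^{-\gamma t}u\|_{L^2(\mathcal{I})}^2)$ to $[u]_{\mathcal{I},Q}^2$.

Let $\mathcal{J}(\mathcal{I})$ consist of the subintervals $J=(t_J,t_J+\ell)$ of $\mathcal{I}$ such that $t_J-\inf\mathcal{I}$ is a multiple of $\ell/2$ or $t_J=\sup\mathcal{I}-\ell$. These intervals have bounded overlap, and any two points at distance less than $\ell/2$ lie in the closure of one of them. Hence, uniformly in $\mathcal{I}$,
\begin{equation}\label{eq: local}
[u]_{\mathcal{I},Q}^2\lesssim\sum_{J\in\mathcal{J}(\mathcal{I})}e^{-2\gamma t_J}\|u\|_{H^\theta(J)}^2 .
\end{equation}
In the other direction, the definition of $E_{\mathcal{I}}$ shows that any family of subintervals $J'$ of $\mathcal{I}$, with bounded lengths and bounded overlap, satisfies
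\begin{equation}\label{eq: local2}
\sum_{J'}e^{-2\gamma\inf J'}\|v\|_{H^s(J')}^2\lesssim E_{\mathcal{I}}(v)^2 .
\end{equation}
Below we take $\mathcal{I}=(-h_M,T)$ and $\mathcal{I}_0=(0,T)$. For $J\in\mathcal{J}(\mathcal{I}_0)$ we set $J^*=(t_J-h_M,t_J)$, so that $\tau_i(J)\subset J^*$ when $|z|\leq\eta_0$.

The next lemma bounds the growth of the $H^s$ norm by a rate that does not depend on $s$.

\begin{lemma}\label{lem: high}
There is $\eta\in(0,\eta_0)$ with the following property. If $(z,y)$ solves (\ref{eq: sys}) up to a time $T\geq\ell$, with $(z_0,\varphi)\in\mathcal{A}^s$, $|z|\leq\eta$ on $\mathcal{I}_0$ and $|y|\leq\eta$ on $\mathcal{I}$, then $y\in H^s(\mathcal{I})$ and
\begin{equation*}
E_{\mathcal{I}}(y)\leq c_\eta(\varepsilon+S),
\end{equation*}
where $\varepsilon=\|(z_0,\varphi)\|_s$, $S=\|z\|_{L^2(\mathcal{I}_0)}+\|y\|_{L^2(\mathcal{I})}$, and $c_\eta$ is independent of $T$ and of the solution.
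\end{lemma}

\textbf{Proof.}
We have $\dot\tau_i=1-r_i'(z)f(X)=1+O(\eta)$. For small $\eta$, each $\tau_i$ is therefore a $\mathcal{C}^1$ change of variable, and $\|X\|_{L^2(\mathcal{I}_0)}\lesssim S$.

\emph{Step 1: regularity.} Composition with $\tau_i$ preserves $H^{\sigma'}$ for $0\leq\sigma'\leq1$. If $\dot\tau_i\in H^\sigma$ with $\sigma>1/2$, it preserves $H^{\sigma'}$ for $\sigma'\leq\sigma+1$. This follows by induction from (F3) and $(v\circ\tau_i)'=(\dot v\circ\tau_i)\dot\tau_i$.

Suppose that $y\in H^s(-h_M,t_1)$ for some $t_1\geq0$, and work on $(0,t_2)$ with $t_2=\min(t_1+\ell,T)$. There, $X\in H^{\min(s,1)}$. If $X\in H^\sigma$ with $\sigma>1/2$, then $\dot z,\dot\tau_i\in H^\sigma$ by (F2), hence $X\in H^{\min(s,\sigma+1)}$. It follows that $X$ and $y=g(X)$ belong to $H^s(0,t_2)$. By (\ref{eq: compat}) and (F5), $y\in H^s(-h_M,t_2)$. Finitely many such steps give $y\in H^s(\mathcal{I})$ and $X\in H^s(\mathcal{I}_0)$.

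\emph{Step 2: local estimates.} Let $u=y^{(k)}$ and $J\in\mathcal{J}(\mathcal{I}_0)$. The function $b_i=1/\dot\tau_i-1$ is a smooth function of $X$ that vanishes at $X=0$, and
\begin{equation*}
u\circ\tau_i=\Big((1+b_i)\frac{\diff}{\diff t}\Big)^kY_i .
\end{equation*}
Thus $u\circ\tau_i-Y_i^{(k)}$ is a sum of products of derivatives of $Y_i$ and $b_i$, each with at least two factors and total order $k$. By (F2) and (F4),
\begin{equation}\label{eq: comm}
\|u\circ\tau_i-Y_i^{(k)}\|_{H^\theta(J)}\lesssim\eta\|X\|_{H^s(J)} .
\end{equation}
Equation (\ref{eq: sys z}) and (F2) give $\|z\|_{H^{s+1}(J)}\lesssim\|X\|_{H^s(J)}$. By (F1) and Young's inequality,
\begin{equation}\label{eq: lot}
\|z\|_{H^s(J)}+\|X\|_{H^k(J)}\leq\eta\|X\|_{H^s(J)}+c_\eta\|X\|_{L^2(J)} .
\end{equation}
A change of variables gives $\|u\circ\tau_i\|_{H^\theta(J)}\lesssim\|y\|_{H^s(J^*)}$. We add this to (\ref{eq: comm}) and (\ref{eq: lot}), and absorb the terms $\eta\|X\|_{H^s(J)}$:
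\begin{equation}\label{eq: X}
\|X\|_{H^s(J)}\lesssim\|y\|_{H^s(J^*)}+c_\eta\|X\|_{L^2(J)} .
\end{equation}
For $J=(0,\ell)$, together with (F2) and (F5), this yields
\begin{equation}\label{eq: first}
\|y\|_{H^s(-h_M,\ell)}\lesssim\varepsilon+c_\eta S .
\end{equation}
Differentiating (\ref{eq: sys y}) $k$ times gives $u=\sum_iD_i\,u\circ\tau_i+\mathcal{R}$ on $\mathcal{I}_0$, with
\begin{equation*}
\mathcal{R}=Cz^{(k)}+\sum_iD_i\big(Y_i^{(k)}-u\circ\tau_i\big)+\big(g(X)-g'(0)X\big)^{(k)} .
\end{equation*}
By (F2) and (\ref{eq: comm})--(\ref{eq: X}), $\|\mathcal{R}\|_{H^\theta(J)}\lesssim\eta\|y\|_{H^s(J^*)}+c_\eta\|X\|_{L^2(J)}$. We write $E=E_{\mathcal{I}}(y)$ and sum over $J$, using (\ref{eq: local}) and (\ref{eq: local2}). We treat the lower-order part of $E$ in the same way, using (F1) on the intervals of $\mathcal{J}(\mathcal{I})$. This gives
\begin{equation}\label{eq: rem}
[\mathcal{R}]_{\mathcal{I}_0,Q}+\sum_{j=0}^k\|e^{-\gamma t}y^{(j)}\|_{L^2(\mathcal{I})}\lesssim\eta E+c_\eta S .
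\end{equation}

\emph{Step 3: dissipation.} By (\ref{eq: LMI}), there is $\vartheta<1$ such that $|\sum_iD_iv_i|_Q^2\leq\vartheta^2\sum_ie^{2\gamma h_i}|v_i|_{Q_i}^2$ for all vectors $v_i$. We apply this to the increments of $u\circ\tau_i$ and change variables in the double integral. Since $\dot\tau_i=1+O(\eta)$ and $t-\tau_i(t)=h_i+O(\eta)$,
\begin{align*}
\Big[\sum_iD_i\,u\circ\tau_i\Big]_{\mathcal{I}_0,Q}^2
&\leq\vartheta^2\sum_ie^{2\gamma h_i}[u\circ\tau_i]_{\mathcal{I}_0,Q_i}^2\\
&\leq\vartheta^2(1+O(\eta))\,[u]_{\mathcal{I},Q}^2 .
\end{align*}
Two points of $\mathcal{I}$ both lie in $\mathcal{I}_0$, or both lie in $(-h_M,\ell)$, or are at distance at least $\ell$. Using (\ref{eq: first}) and (\ref{eq: rem}), we obtain
\begin{align*}
[u]_{\mathcal{I},Q}&\leq[u]_{\mathcal{I}_0,Q}+O(\varepsilon+\eta E+c_\eta S)\\
&\leq\vartheta[u]_{\mathcal{I},Q}+O(\varepsilon+\eta E+c_\eta S).
\end{align*}
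With (\ref{eq: rem}), this gives $E\lesssim\varepsilon+\eta E+c_\eta S$. As $E$ is finite by Step~1, the result follows for small $\eta$.
\qed

\textbf{Proof of Theorem~\ref{thm: main}.}
After decreasing $s$ slightly, we may assume that $2s$ is not an integer. Choose $\kappa\in(0,\kappa_0)$ and $\gamma>\gamma_0$ with $s>1/2+\gamma/\kappa$. We can then choose $\alpha$ such that
\begin{equation}\label{eq: alpha}
\kappa/2\leq\alpha<\kappa,\qquad\alpha+\gamma\leq s\kappa .
\end{equation}
Let $\mu=\alpha-(\alpha+\gamma)/(2s)$. It is positive, since $2s\mu\geq(s-1/2)\kappa-\gamma$. Fix $\eta$ as in Lemma~\ref{lem: high}. From now on, constants may depend on this fixed $\eta$.

Consider a solution that satisfies the assumptions of Lemma~\ref{lem: high}, and set
\begin{equation*}
M=M(T)=\varepsilon+\|e^{\kappa t}z\|_{L^\infty(\mathcal{I}_0)}+\|e^{\alpha t}y\|_{L^2(\mathcal{I})} .
\end{equation*}
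The lemma gives $E_{\mathcal{I}}(y)\lesssim M$. By (F1) on the intervals of $\mathcal{J}(\mathcal{I})$, we have $|y(t)|\lesssim e^{-\mu t}M$ on $\mathcal{I}$. Hence, for some constant $C_1$,
\begin{equation}\label{eq: sup}
|z(t)|+|y(t)|\leq C_1e^{-\mu t}M,\qquad0\leq t\leq T .
\end{equation}
We also have $\|X\|_{L^\infty(\mathcal{I}_0)}+\|e^{\alpha t}X\|_{L^2(\mathcal{I}_0)}\lesssim M$.

The pair $(z,y)$ solves (\ref{eq: lin}) with
\begin{equation*}
w=\sum_i\begin{bmatrix}B_i\\D_i\end{bmatrix}e_i+O(|X|^2),\qquad e_i(t)=y(\tau_i(t))-y(t-h_i).
\end{equation*}
We estimate $e_i$ in two different ways.

First, we freeze $\tau_i$ and view $y\mapsto e_i$ as a linear operator with values in $L^2(J)$, for $J\in\mathcal{J}(\mathcal{I}_0)$. Its norm on $L^2(J^*)$ is $O(1)$. Its norm on $H^1(J^*)$ is $O(\|z\|_{L^\infty(J)})$, because
\begin{equation*}
e_i(t)=\big(h_i-r_i(z(t))\big)\int_0^1\dot y\big((1-\xi)(t-h_i)+\xi\tau_i(t)\big)\diff\xi
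\end{equation*}
and the argument of $\dot y$ has a $t$-derivative close to $1$. With $\sigma=\min(s,1)$, interpolation gives $\|e_i\|_{L^2(J)}\lesssim\|z\|_{L^\infty(J)}^\sigma\|y\|_{H^\sigma(J^*)}$. By (F1) and $\alpha+\gamma\leq s\kappa$,
\begin{align*}
e^{\alpha t_J}\|e_i\|_{L^2(J)}\lesssim{}&M^\sigma\big(e^{\alpha t_J}\|y\|_{L^2(J^*)}\big)^{1-\sigma/s}\\
&\times\big(e^{-\gamma t_J}\|y\|_{H^s(J^*)}\big)^{\sigma/s} .
\end{align*}
We sum the squares, using H\"older's inequality and (\ref{eq: local2}), and find $\|e^{\alpha t}e_i\|_{L^2(\mathcal{I}_0)}\lesssim M^{1+\sigma}$. Then (\ref{eq: lin y}) gives
\begin{equation}\label{eq: boot y}
\|e^{\alpha t}y\|_{L^2(\mathcal{I})}\lesssim\varepsilon+M^{1+\sigma}+M^2 .
\end{equation}

Second, to recover the faster rate $\kappa$ for $z$, we use the identity
\begin{equation*}
e_i=\dot v_i+(1-\dot\tau_i)Y_i,\qquad v_i(t)=\int_{t-h_i}^{\tau_i(t)}y(t')\diff t' .
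\end{equation*}
Here $|v_i(t)|\lesssim|z(t)|\,\|y\|_{L^\infty(\mathcal{I})}\lesssim e^{-\kappa t}M^2$ and $|(1-\dot\tau_i)Y_i|\lesssim|X|^2$. Since $\kappa\leq2\alpha$, we have $\int_0^Te^{\kappa t}|X|^2\diff t\lesssim M^2$. Then (\ref{eq: lin z}) gives $\|e^{\kappa t}z\|_{L^\infty(\mathcal{I}_0)}\lesssim\varepsilon+M^2$. Together with (\ref{eq: boot y}), this yields a constant $C_2$, independent of $T$, such that
\begin{equation}\label{eq: boot}
M\leq C_2\big(\varepsilon+M^{1+\sigma}+M^2\big).
\end{equation}

For small $\varepsilon$, Gr\"onwall's inequality shows that every maximal solution exists on $[0,\ell]$ and is $O(\varepsilon)$ there. After enlarging $C_2$, we have $M(\ell)\leq C_2\varepsilon$. Take $\varepsilon>0$ so small that $2C_1C_2\varepsilon<\eta$ and that (\ref{eq: boot}) excludes $M=2C_2\varepsilon$. The function $M(T)$ is continuous. It therefore stays below $2C_2\varepsilon$ as long as $|z|,|y|\leq\eta$, and (\ref{eq: sup}) shows that the level $\eta$ is never reached. The solution is thus global and satisfies $|z(t)|+|y(t)|\leq2C_1C_2e^{-\mu t}\varepsilon$. For $\varepsilon=0$, the solution vanishes by Gr\"onwall's inequality on each step.

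Finally, we can take $\alpha<\kappa$ as close to $\kappa_0$ as we wish. Then (\ref{eq: alpha}) holds for large $s$, and $\mu\to\alpha$ as $s\to\infty$.
\qed

\subsection{Necessity of the condition on the linearization}

The next result needs no spectral gap, and allows infinitely many unstable characteristic roots.

\begin{theorem}\label{thm: converse}
Let $s>1/2$.
\begin{itemize}
\item[(i)] If (\ref{eq: sys}) is $H^s$-locally exponentially stable with rate $\mu$, then $\kappa_0\geq\mu$.
\item[(ii)] If $\kappa_0<0$, then (\ref{eq: sys}) is not $H^s$-stable.
\end{itemize}
\end{theorem}

\textbf{Proof.}
We first compare approximate and exact solutions. Fix an integer $k\geq s$. Let $\tilde U=(\tilde z,\tilde y)$ be smooth on $[-h_M,T]$, with $|\tilde U|\leq\eta_0/2$ and with derivatives of order at most $k+1$ bounded by $1$. Let $\mathcal{E}(t)$ be its residual in (\ref{eq: sys z})--(\ref{eq: sys y}). We take
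\begin{equation*}
z_0=\tilde z(0),\qquad\varphi(t)=\tilde y(t)+\chi(t)\sum_{j=0}^ka_j\frac{t^j}{j!},
\end{equation*}
where $\chi$ is smooth, equal to $1$ near $0$, and equal to $0$ for $t\leq-\ell$. The values $y^{(j)}(0^+)$ do not depend on the $a_j$, so (\ref{eq: compat}) holds with $a_j=y^{(j)}(0^+)-\tilde y^{(j)}(0)$. The derivatives at $0^+$ of $U=(z,y)$ and of $\tilde U$ obey the same smooth recursion, up to the derivatives of $\mathcal{E}$. Hence $|a_j|\lesssim\sum_{l\leq k}|\mathcal{E}^{(l)}(0)|$.

As long as $|z|,|y|\leq\eta_0$, we have
\begin{equation*}
|y(\tau_i(t))-\tilde y(t-r_i(\tilde z(t)))|\lesssim|(y-\tilde y)(\tau_i(t))|+|(z-\tilde z)(t)| .
\end{equation*}
For $L>0$, let $d_z$, $d_y$ and $d_e$ be the suprema of $e^{-Lt}|z-\tilde z|$, $e^{-Lt}|y-\tilde y|$ and $e^{-Lt}|\mathcal{E}|$ over these times $t\geq0$. Let $d_0$ be the supremum of $e^{-Lt}|\varphi-\tilde y|$ over $[-h_M,0]$. The equations show that
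\begin{equation*}
\max(Ld_z,d_y)\leq c\,d_z+c\,e^{-2L\ell}(d_y+d_0)+d_e,
\end{equation*}
where $c$ depends only on $f$, $g$, $r_i$ and $\eta_0$. Hence there is $L_0$, depending only on the same data, such that for each fixed $L\geq L_0$,
\begin{equation}\label{eq: shadow}
|U(t)-\tilde U(t)|\lesssim e^{Lt}\Big(\sum_{l\leq k}|\mathcal{E}^{(l)}(0)|+\sup_{0\leq t'\leq T}e^{-Lt'}|\mathcal{E}(t')|\Big).
\end{equation}
If the right-hand side is small enough on $[0,T]$, a continuity argument shows that $U$ exists and satisfies (\ref{eq: shadow}) on all of $[0,T]$.

(i) Let $\Delta(\lambda)\xi=0$ with $\xi\neq0$, and take $\tilde U=\delta\re(e^{\lambda t}\xi)$. For fixed $T$, the residual and its derivatives are $O(\delta^2)$ as $\delta\to0$. The initial condition has norm at most $c'\delta$ for small $\delta$, with $c'$ independent of $T$. We divide the stability estimate by $\delta$ and let $\delta\to0$. This gives $|\re(e^{\lambda t}\xi)|\leq c'C_0e^{-\mu t}$ for all $t\geq0$. The same argument applies to the imaginary part, so $\re\lambda\leq-\mu$.

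(ii) Choose a characteristic root $\lambda$ with $\beta=\re\lambda>|\kappa_0|/2$, and $\xi\in\ker\Delta(\lambda)$ with $\re\xi\neq0$. Let $\Pi:\mathbb{C}\to\R^{p+n}$ be a polynomial in $\zeta,\bar\zeta$ with $\Pi(0)=0$. The residual of $t\mapsto\Pi(\zeta e^{\lambda t})$ has the form $\Psi(\zeta e^{\lambda t})$, where $\Psi$ is smooth near $0$. For $\Pi(\zeta)=\re(\zeta\xi)$, we have $\Psi=O(|\zeta|^2)$.

Suppose that $\Psi=O(|\zeta|^j)$ for some $j\geq2$. Adding $\sum_{a=0}^j\pi_a\zeta^a\bar\zeta^{j-a}$ to $\Pi$ changes $\Psi$ by
\begin{equation*}
\sum_{a=0}^j\Delta\big(a\lambda+(j-a)\bar\lambda\big)\pi_a\,\zeta^a\bar\zeta^{j-a}+O(|\zeta|^{j+1}).
\end{equation*}
These matrices are invertible because $j\beta>|\kappa_0|$. We can therefore cancel the terms of degree $j$, and the correction is real-valued by conjugation symmetry. By induction, we obtain $\Pi$ with $\Psi=O(|\zeta|^N)$, where $N\geq2$ and $L=N\beta\geq L_0$.

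Take $\tilde U(t)=\Pi(\delta e^{\lambda(t-T)})$. Its residual, and the time-derivatives of order at most $k$ of this residual, are $O(\delta^Ne^{L(t-T)})$. For a small $\delta>0$ that does not depend on $T$, (\ref{eq: shadow}) gives
\begin{equation*}
|U(T)|\geq\delta|\re\xi|-O(\delta^2)\geq\delta|\re\xi|/2 .
\end{equation*}
On the other hand, $\|(z_0,\varphi)\|_s=O(e^{-\beta T})$. Letting $T\to\infty$ proves (ii).
\qed

Theorems~\ref{thm: main} and~\ref{thm: converse} together give the following statement.

\begin{corollary}
System (\ref{eq: sys}) is $H^s$-locally exponentially stable for some $s>1/2$ if and only if $\kappa_0>0$. In that case, the supremum of the achievable rates, over all $s$, equals $\kappa_0$.
\end{corollary}

\subsection{Exact critical regularity for a class of cascades}

We now consider, with $z$ scalar, $\kappa>0$, $m\geq2$ and $h_M>1$, the system
\begin{equation}\label{eq: cascade}
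\dot z(t)=-\kappa z(t),\qquad y(t)=\sum_{i=1}^mD_i\,y\big(t-r_i(z(t))\big).
\end{equation}

\begin{theorem}\label{thm: exact}
Assume that $r_i(0)=1$ for all $i$, and that the numbers $c_i=r_i'(0)$ satisfy
\begin{equation}\label{eq: sep}
(e^\kappa-1)\min_{i\neq j}|c_i-c_j|>\max_{i,j}|c_i-c_j| .
\end{equation}
Assume also that $\rho(\sum_iD_i)<1$ and $\varrho\triangleq\rho(\sum_iD_i\otimes D_i)>1$, and let
\begin{equation*}
s_c=\frac12+\frac{\ln\varrho}{2\kappa}.
\end{equation*}
\begin{itemize}
\item[(i)] For $s>s_c$, system (\ref{eq: cascade}) is $H^s$-locally exponentially stable.
\item[(ii)] For $1/2<s<s_c$, it is not $H^s$-stable. More precisely, for every small $z_0\neq0$ there are functions $\varphi$ of arbitrarily small $H^s$ norm such that $(z_0,\varphi)\in\mathcal{A}^s$ and $y$ is unbounded.
\end{itemize}
\end{theorem}

\textbf{Proof.}
Let $|z_0|$ be small, and use $z(t)=z_0e^{-\kappa t}$ to define $z$ and $\tau_i$ for negative times as well. For a word $\bi=(i_1,\ldots,i_N)$ of length $|\bi|=N$, set $D_{\bi}=D_{i_1}\cdots D_{i_N}$ and $\tau_{\bi}=\tau_{i_N}\circ\cdots\circ\tau_{i_1}$.

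\emph{Step 1: separation of the paths.} We have $\tau_i(t)=t-1-c_iz(t)+O(z(t)^2)$. Moreover, $\dot\tau_i-1$ and each higher derivative of $\tau_i$ are $O(|z(t)|)$. Let $t\geq N-1$, and let $t_j$ be the image of $t$ under the first $j$ maps of the word. By induction and summation of a geometric series, $t_j=t-j+O(|z(t-j)|)$. Inserting this in each step, we get, uniformly in $\bi$ and $N$,
\begin{align}
\tau_{\bi}(t)={}&t-N-z(t-N)\sum_{j=1}^Nc_{i_j}e^{-\kappa(N-j+1)}\nonumber\\
&+O\big(z(t-N)^2\big).\label{eq: expansion}
\end{align}
Since $\sum_j|z(t_j)|\lesssim|z_0|$, the chain rule gives $1/2\leq\dot\tau_{\bi}\leq2$. Each higher derivative of $\tau_{\bi}$ is also bounded uniformly in $\bi$. This follows by induction on the order $l$, from $t_j^{(l)}=\dot\tau_{i_j}(t_{j-1})\,t_{j-1}^{(l)}+O(|z(t_{j-1})|)$.

Now let $t\geq N-1/2$. Then $t_j>0$ for $j<N$, so
\begin{equation}\label{eq: paths}
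y(t)=\sum_{|\bi|=N}D_{\bi}\,y(\tau_{\bi}(t)).
\end{equation}
Consider two distinct words of length $N$, and let $j$ be the last position at which they differ. We apply (\ref{eq: expansion}) to their first $j$ letters. By (\ref{eq: sep}), the last term of the sum dominates the difference, and the two points $t_j$ are at distance at least $2c_0|z(t-j)|$, for a constant $c_0>0$. The remaining letters are common to both words and reduce this distance by a factor of at most $2$. Therefore
\begin{equation}\label{eq: gap}
|\tau_{\bi}(t)-\tau_{\bi'}(t)|\geq c_0|z(t)|,\qquad\bi\neq\bi' .
\end{equation}

Let $\Sigma_N=\sum_{|\bi|=N}\operatorname{tr}(D_{\bi}D_{\bi}^\top)$. The matrix $(\sum_iD_i\otimes D_i)^N=\sum_{\bi}D_{\bi}\otimes D_{\bi}$ has norm at most $\Sigma_N$. It represents the map $P\mapsto\sum_{\bi}D_{\bi}PD_{\bi}^\top$, so evaluation at $P=I$ shows that its norm is at least $\Sigma_N/n$. Hence $\Sigma_N^{1/N}\to\varrho$.

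\emph{Step 2: proof of (ii).} Fix a small $z_0\neq0$. Let $\mathcal{B}$ be the Banach space of $H^s$ functions supported in $[-3/4,-1/4]$. They vanish near $0$ and near the points $-r_i(z_0)$, so $(z_0,\varphi)\in\mathcal{A}^s$ for all $\varphi\in\mathcal{B}$.

Take $t=N-1/2$ and $\delta=c_0|z(t)|/2$. Choose a coordinate vector $\xi$ such that $\Gamma=\sum_{|\bi|=N}|D_{\bi}^\top\xi|^2\geq\Sigma_N/n$, and a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Define
\begin{equation*}
\varphi(t')=\sum_{|\bi|=N}\psi\Big(\frac{t'-\tau_{\bi}(t)}{\delta}\Big)D_{\bi}^\top\xi .
\end{equation*}
By (\ref{eq: expansion}), $\varphi\in\mathcal{B}$. By (\ref{eq: gap}), the terms have disjoint supports. Hence $\|\varphi\|_{H^\sigma}\lesssim\delta^{1/2-\sigma}\Gamma^{1/2}$ for integers $\sigma\geq0$, and for $\sigma=s$ by (F1). By (\ref{eq: paths}), $\xi^\top y(t)=\Gamma$.

The bounded linear map $\varphi\mapsto y(N-1/2)$ on $\mathcal{B}$ therefore has norm at least $c(z_0)\Sigma_N^{1/2}e^{-\kappa(s-1/2)N}$, with $c(z_0)>0$. This tends to infinity when $s<s_c$. The Banach-Steinhaus theorem provides $\varphi\in\mathcal{B}$ for which $y$ is unbounded. Every nonzero multiple of $\varphi$ has the same property.

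\emph{Step 3: proof of (i).} We may assume that $s=k+\theta$ with $\theta\in(0,1)\setminus\{1/2\}$. The case $z_0=0$ follows from $\rho(\sum_iD_i)<1$, so let $z_0\neq0$. Choose $\nu$ with $\frac12\ln\varrho<\nu<\kappa(s-1/2)$, and write $\|\varphi\|$ for the $H^s$ norm of $\varphi$. The equation for $y$ is linear, and the $\tau_i$ have uniformly bounded derivatives. Finitely many steps and (F5) thus give $\|y\|_{H^s(-h_M,2)}\lesssim\|\varphi\|$.

Let $\Lambda$ be a large number, fixed below, and assume that $\Lambda|z_0|\leq1/8$. For $t\geq1$, let $J_t$ be the interval with center $t-1$ and radius $\Lambda|z(t)|$, and let $N=\lfloor t-1\rfloor$. The intervals $J_{\bi}=\tau_{\bi}(J_t)$, $|\bi|=N$, lie in $(-1,2)$ and have length at most $4\Lambda|z(t)|$. By (\ref{eq: gap}) at time $t-1$, any point belongs to $O(\Lambda)$ of them. The chain rule and Step~1 give
\begin{equation*}
|(y\circ\tau_{\bi})^{(k)}|_{\theta,J_t}^2\lesssim\sum_{j=0}^k\Big(\|y^{(j)}\|_{L^2(J_{\bi})}^2+|y^{(j)}|_{\theta,J_{\bi}}^2\Big),
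\end{equation*}
with a constant independent of the length of $J_t$. The sum of the right-hand sides over $\bi$ is $O(\Lambda\|\varphi\|^2)$. By (\ref{eq: paths}) and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq: micro}
|y^{(k)}|_{\theta,J_t}\lesssim(\Lambda\Sigma_N)^{1/2}\|\varphi\|\lesssim\Lambda^{1/2}e^{\nu t}\|\varphi\| .
\end{equation}

Let $a=\min(s-1/2,1/2)$. On $(-1,1)$, the Sobolev embedding bounds the H\"older seminorm of order $a$ of a function $v$ by a constant times $\|v\|_{L^\infty}+|v^{(k)}|_{\theta,(-1,1)}$. We rescale this inequality to $J_t$. Since $|\tau_i(t)-(t-1)|\lesssim|z(t)|$, we obtain, for large $\Lambda$,
\begin{align*}
&|y(\tau_i(t))-y(t-1)|\\
&\qquad\lesssim\Lambda^{-a}\Big(\sup_{J_t}|y|+(\Lambda|z(t)|)^{s-1/2}|y^{(k)}|_{\theta,J_t}\Big),
\end{align*}
with a constant independent of $\Lambda$. Take a norm $|\cdot|_*$ in which $\sum_iD_i$ is a strict contraction, and then fix $\Lambda$ large enough. By (\ref{eq: cascade}) and (\ref{eq: micro}), there are $\vartheta<1$ and $c>0$ such that
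\begin{equation*}
|y(t)|_*\leq\vartheta\sup_{[t-9/8,\,t-7/8]}|y|_*+c\,e^{-\mu't}\|\varphi\|,\qquad t\geq1,
\end{equation*}
where $\mu'=\kappa(s-1/2)-\nu>0$. Choose $0<\mu\leq\min(\mu',\kappa)$ with $\vartheta e^{9\mu/8}<1$. Multiplying by $e^{\mu t}$ and taking suprema over bounded time intervals gives $|y(t)|\lesssim e^{-\mu t}\|\varphi\|$.
\qed

\begin{example}\label{ex: computation}
We apply Theorem~\ref{thm: exact} to (\ref{eq: ex}), with $\sqrt2\,b^2>1$. Here $c_1=0$ and $c_2=1$, so (\ref{eq: sep}) reads $\kappa>\ln2$, and $D_1+D_2$ is nilpotent. The map $P\mapsto\sum_iD_iPD_i^\top$ sends $\diag(x_1,x_2,x_3)$ to $b^2\diag(x_2+x_3,x_1,x_1)$. It preserves the semidefinite order and has the positive definite eigenvector $\diag(\sqrt2,1,1)$, with eigenvalue $\sqrt2\,b^2$. Hence $\Sigma_N$ is comparable to $(\sqrt2\,b^2)^N$ and $\varrho=\sqrt2\,b^2$. This proves (\ref{eq: sc ex}).

We next show that $e^{2\gamma_0}=2b^2$. The matrices $Q_1=\diag(1/2,0,1)$ and $Q_2=\diag(1/2,1,0)$ satisfy $Q_1+Q_2=I$, and
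\begin{align*}
|D_1v+D_2v'|^2&=b^2\big((v_3-v_2')^2+v_1^2+(v_1')^2\big)\\
&\leq2b^2\big(|v|_{Q_1}^2+|v'|_{Q_2}^2\big).
\end{align*}
Adding a small multiple of $I$ to each $Q_i$ shows that (\ref{eq: LMI}) is feasible when $e^{2\gamma}>2b^2$. Conversely, let $O_1,O_2$ be anticommuting orthogonal $2\times2$ matrices, and let $\mathbf{T}=\sum_iD_i\otimes O_i$. Any solution of (\ref{eq: LMI}) gives $|\mathbf{T}v|_{Q\otimes I}\leq e^\gamma|v|_{Q\otimes I}$. Since $\mathbf{T}^2(x,0,0)=(2b^2O_1O_2x,0,0)$ for $x\in\R^2$, we get $e^{2\gamma}\geq2b^2$. Consequently,
\begin{equation}\label{eq: defect}
s_c=\frac12+\frac{\gamma_0}{\kappa_0}-\frac{\ln2}{4\kappa}.
\end{equation}
\end{example}

\begin{corollary}\label{cor: sharp}
The following hold within the family (\ref{eq: ex}), whose linearizations are exponentially stable for all positive constant delays.
\begin{itemize}
\item[(i)] For every $s_c>1/2$, some system is $H^s$-locally exponentially stable for all $s>s_c$, and is not $H^s$-stable for any $s\in(1/2,s_c)$.
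\item[(ii)] For every $\omega>0$ and every $s\in(1/2,1/2+\omega)$, some system with $\gamma_0/\kappa_0=\omega$ is not $H^s$-stable. Thus the right-hand side of (\ref{eq: threshold}) is optimal as a function of $\gamma_0/\kappa_0$.
\end{itemize}
\end{corollary}

\textbf{Proof.}
For (i), take $\kappa=1$ and solve (\ref{eq: sc ex}) for $b$. For (ii), take $2b^2=e^{2\omega\kappa}$ with $\kappa$ large, and use (\ref{eq: defect}).
\qed

\section{Conclusion}\label{sec: conclusion}

For smooth neutral systems whose positive delays depend on the differential state, the characteristic equation decides local exponential stability once the initial condition is compatible and has more than $1/2+\gamma_0/\kappa_0$ derivatives in $L^2$. Unlike in the retarded case, the need for regularity belongs to the system rather than to the method of proof: below a critical exponent, which can be any number larger than $1/2$, the same equilibrium may be unstable. We have not determined the critical exponent of an individual system outside the class of Theorem~\ref{thm: exact}, nor the behavior at $s=s_c$. Delays that depend on the difference state $y$, and the effect of persistent disturbances when $\gamma_0>0$, are also left open.

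\begin{thebibliography}{99}

\bibitem{BCD}
H.~Bahouri, J.-Y. Chemin, and R.~Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{BW}
M.~V. Barbarossa and H.-O. Walther, ``Linearized stability for a new class of neutral equations with state-dependent delay,'' \emph{Differ. Equ. Dyn. Syst.}, vol.~24, 2016.

\bibitem{Car}
L.~A.~V. Carvalho, ``On quadratic Liapunov functionals for linear difference equations,'' \emph{Linear Algebra Appl.}, vol.~240, 1996.

\bibitem{CN}
J.-M. Coron and H.-M. Nguyen, ``Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems,'' \emph{SIAM J. Math. Anal.}, vol.~47, 2015, arXiv:1403.1747.

\bibitem{Fri}
E.~Fridman, ``New Lyapunov-Krasovskii functionals for stability of linear retarded and neutral type systems,'' \emph{Systems Control Lett.}, vol.~43, 2001.

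\bibitem{Gre}
E.~Grenier, ``On the nonlinear instability of Euler and Prandtl equations,'' \emph{Comm. Pure Appl. Math.}, vol.~53, 2000.

\bibitem{GLS}
G.~Gripenberg, S.-O. Londen, and O.~Staffans, \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{HVL}
J.~K. Hale and S.~M. Verduyn~Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Har}
F.~Hartung, ``Linearized stability for a class of neutral functional differential equations with state-dependent delays,'' \emph{Nonlinear Anal.}, vol.~69, 2008.

\bibitem{HKWW}
F.~Hartung, T.~Krisztin, H.-O. Walther, and J.~Wu, ``Functional differential equations with state-dependent delays: theory and applications,'' in \emph{Handbook of Differential Equations: Ordinary Differential Equations}, vol.~3. Elsevier, 2006.

\bibitem{KPCW}
I.~Karafyllis, P.~Pepe, A.~Chaillet, and Y.~Wang, ``Is global asymptotic stability necessarily uniform for time-delay systems?'' arXiv:2202.11298, 2022.

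\bibitem{KP}
S.~Klainerman and G.~Ponce, ``Global, small amplitude solutions to nonlinear evolution equations,'' \emph{Comm. Pure Appl. Math.}, vol.~36, 1983.

\bibitem{LM}
B.~Lani-Wayda and J.~G. Mesquita, ``Linearized instability for differential equations with dependence on the past derivative,'' \emph{Electron. J. Qual. Theory Differ. Equ.}, no.~52, pp.~1--52, 2023.

\bibitem{LS}
H.~Lhachemi and R.~Shorten, ``On the derivation of stability properties for time-delay systems without constraint on the time-derivative of the initial condition,'' arXiv:2012.14665, 2020.

\bibitem{LiM}
J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, vol.~I. Springer, 1972.

\bibitem{MM}
G.~Mazanti and J.~G. Mesquita, ``Well-posedness and asymptotic behavior of difference equations with a time-dependent delay and applications,'' arXiv:2505.03301, 2025.

\bibitem{Str}
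R.~S. Strichartz, ``Self-similar measures and their Fourier transforms I,'' \emph{Indiana Univ. Math. J.}, vol.~39, 1990.

\bibitem{Wal1}
H.-O. Walther, ``Linearized stability for semiflows generated by a class of neutral equations, with applications to state-dependent delays,'' \emph{J. Dynam. Differential Equations}, vol.~22, 2010.

\bibitem{Wal2}
H.-O. Walther, ``More on linearized stability for neutral equations with state-dependent delays,'' \emph{Differ. Equ. Dyn. Syst.}, vol.~19, 2011.

\end{thebibliography}

\end{document}
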